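# Random Time Windows in Electronic Health Records: An Exact g-Formula Under Visit-Level Sufficiency and the Minimax Cost of Discarding Visits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Longitudinal causal analyses of electronic health records usually begin by collapsing irregular visits into a few calendar windows. This biases the g-formula, and the usual remedy is to shorten the windows. We show that the bias can be removed by randomizing them: keep the visit at which a patient leaves the treatment regime, and keep each other visit according to a coin toss. Assume the usual identification conditions for the complete record, and that the covariates retained at a visit determine either the hazard of leaving or the expected outcome. Then the ordinary discrete-time g-formula for the retained visits is exact in every baseline subgroup, however few visits are retained on average.

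We also find the cost of a hard limit of $K\ge2$ visits per patient. Suppose the outcome is bounded, the hazard depends on a finite-valued covariate, and the odds of leaving at each of $N$ visits are at most $\Lambda/N$. In the worst case over $N$, the minimax error with $n$ patients has order $n^{-1/2}+(\Lambda/4)^{K+1}/(K+1)!$. Thus about $\log n/(2\log\log n)$ visits are necessary and sufficient for root-$n$ estimation. In the same model, every deterministic choice of $K$ visits has worst-case bias as large as that of using no covariates.

## 1 Introduction

People living with HIV attend clinic at irregular times, and their therapy may change at any visit in response to what is measured there. Yang et al. (2022) used 1,178,016 visits by 84,445 patients in Kenya to search for subgroups in which dolutegravir (DTG) causes more weight gain. Their tree algorithm compares candidate subgroups by longitudinal targeted maximum likelihood estimation (van der Laan and Gruber, 2012), which takes as input a table with one row per patient and a short sequence of time points. They therefore divided follow-up into 200-day windows and kept one set of covariates per window. For a patient who switched treatment, the covariates were taken as of the switch. Otherwise they were taken as of the last visit.

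This rule records the reason for the switch, but it can still fail to adjust for it. Suppose a window has two visits, with independent Bernoulli$(1/2)$ covariates $X_1,X_2$. Let the outcome be $X_1$, and let patients switch only at the first visit, with probability $\lambda X_1$. Those who do not switch are represented by $X_2$. The g-formula returns the unadjusted mean $(1-\lambda)/(2-\lambda)$, although the correct value is $1/2$. If $\lambda$ differs between men and women, the table shows a subgroup difference that does not exist.

Such discretization bias is well documented (Zhang et al., 2011; Sun and Crawford, 2023). Work on choosing the windows treats it as one side of a trade-off, since shorter windows require more models and give less stable estimates (Sofrygin et al., 2019; Ferreira Guerra et al., 2020; Tankpinou Zoumenou et al., 2026). Continuous-time methods avoid the bias by using the entire record (Røysland, 2011; Rytgaard et al., 2022). This leaves open whether a short table can give the right answer, and how short it can be.

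In this paper we answer both questions, under the condition that the chosen covariates would suffice if they were available at every visit.

- A randomized version of the rule of Yang et al. has no discretization bias (Theorem 1).
- Among rules that keep the switch visit and choose the others without seeing covariates or outcomes, only sequential coin tossing has this property (Theorem 2).
- Standard doubly robust inference applies to the resulting table under product-rate conditions (Theorem 3).
- For finite-valued covariates, we find the exact minimax bias when at most $K$ of arbitrarily many visits are read (Theorem 4). It decreases factorially in $K$. For deterministic rules it does not decrease at all (Theorem 5).

Several ingredients have precedents. Case-base sampling compares event times with randomly sampled times to fit a hazard (Hanley and Miettinen, 2009), and Saarela and Liu (2016) use it to fit models for continuous-time treatment weights. Yin et al. (2026) subsample patients at each point of a given time grid to speed up g-computation. The weight implied by our table is a discrete form of the Poisson estimator of an exponential functional (Beskos et al., 2006). Our minimax argument uses the duality between polynomial approximation and moment matching (Lepski et al., 1999; Wu and Yang, 2016), and the separation between random and deterministic rules parallels that in numerical integration (Novak, 1988). To our knowledge, the exactness of the g-formula on the sampled visits alone, the characterization of exact rules, and the minimax bounds are new.

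## 2 Data structure and target parameter

Fix a treatment regime, such as never receiving DTG. A patient has visits $j=0,\dots,N$. Here $N$ is any upper bound on the number of visits, and shorter records are padded with null visits. At visit $j$ we observe $X_j$, which contains the date and the measurements. We then observe $D_j$, which equals one if the patient leaves the regime or drops out. We call either event a *deviation*. The record ends at the first deviation, and the outcome $Y\in[0,1]$ is observed if there is none.

Write $L_0=X_0$, $H_j=(X_0,\dots,X_j)$ and $R_j=I(D_0=\dots=D_j=0)$, with $R_{-1}=1$. Overbars denote histories. The hazard and odds of deviation are
$$\lambda_j=\Pr(D_j=1\mid H_j,R_{j-1}=1),\qquad o_j=\lambda_j/(1-\lambda_j).$$
Define $Q_{N+1}=Y$ and $Q_j=\mathrm E[Q_{j+1}\mid H_j,R_j=1]$, and put $\mu(L_0)=Q_0$. Under consistency, positivity and sequential exchangeability given the complete record, $\mu(L_0)$ is the mean potential outcome given $L_0$ (Robins, 1986). For two regimes and a baseline subgroup $w$, the target is
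$$\delta(w)=\mathrm E[\mu^{(1)}(L_0)-\mu^{(0)}(L_0)\mid L_0\in w].$$

Let $Z_j$ be the covariate vector that the analyst would enter in the table for visit $j$. It may be any function of $H_j$, so it can contain baseline values, the date, lags and cumulative summaries. We require it to contain a share of person-time $s_j\ge0$, with $\sum_{j\ge1}s_j\le1$. Examples are $s_j=1/N$ and the fraction of follow-up elapsed since the previous visit.

We use positivity in the following form.

- **(P)** For constants $\Lambda_0,\Lambda>0$, we have $o_0\le\Lambda_0$ and $o_j=\Lambda s_jr_j$ with $r_j\in[0,1]$ for $j\ge1$.

Thus $\Lambda$ bounds the cumulative odds of deviation after baseline. We consider two ways in which $Z_j$ can be sufficient at visits $j\ge1$.

- **(T)** There is a function $r$ with $r_j=r(Z_j)$.
- **(O)** There is a function $q$ with $Q_j=q(Z_j)$.

Condition (T) is implicit in any weighted analysis whose visit-level treatment and dropout models use $Z_j$. It places no restriction on the covariate process or on how the outcome depends on it. The example in Section 1 satisfies (T).

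## 3 Random time windows

### 3.1 Constructing the table

> **Algorithm 1.** Choose $\gamma>0$ and a number of columns $K$. Do the following independently for each patient.
>
> 1. Keep the baseline visit and set $C_0=D_0$.
> 2. Go through the later visits until the record ends. Keep visit $j$ if $D_j=1$. Otherwise keep it with probability $p_j=\min(1,\gamma s_j)$.
> 3. Let $j(1)<\dots<j(M)$ be the visits kept in Step 2. For $k\le\min(M,K)$, set $L_k=Z_{j(k)}$ and $C_k=D_{j(k)}$. Mark any remaining columns as empty, with $C_k=0$.
> 4. If $M>K$, set $\widetilde Y=1/2$. Otherwise set $\widetilde Y=Y$, which is missing after a deviation.

The output $(L_0,C_0,\dots,L_K,C_K,\widetilde Y)$ has the usual discrete-time format. Its windows are the gaps between retained visits, so they differ between patients. On average at most $\gamma+1$ columns after baseline are occupied. If $K\ge N$, we call the table *untruncated*.

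The algorithm uses no fitted model and does not require knowledge of $\Lambda$. When the regimes are always and never receiving DTG, a patient follows at most one of them beyond baseline, so one table serves both.

### 3.2 Identifiability

Apply the ordinary g-formula to the table, with no correction for the sampling:
$$G_{K+1}=\widetilde Y,\qquad G_k=\mathrm E[G_{k+1}\mid\overline L_k,\overline C_k=0],\qquad \mu_K(L_0)=G_0.$$
Let $\delta_K(w)$ be the corresponding subgroup effect. To measure departures from (T) and (O), define
$$\|f\|_l^2=\mathrm E\Big[\sum_{j\ge1}R_js_jf_j^2\,\Big|\,L_0=l,D_0=0\Big],$$
$$\varepsilon_T(l)=\inf_r\|r_j-r(Z_j)\|_l,\qquad \varepsilon_O(l)=\inf_q\|Q_j-q(Z_j)\|_l.$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Assume (P), and let $\gamma>0$. The table satisfies positivity, and for almost every $l$,*
$$|\mu_K(l)-\mu(l)|\le\Lambda e^{\Lambda}\varepsilon_T(l)\varepsilon_O(l)+b_K,\qquad b_K=\frac{(\Lambda+\gamma)^{K+1}}{2\,(K+1)!}.$$
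*The term $b_K$ is absent for the untruncated table. In particular, if (P) and either (T) or (O) hold for each regime, then $|\delta_K(w)-\delta(w)|\le2b_K$ for every subgroup $w$, and the untruncated table gives $\delta(w)$ exactly.*

Neither term involves the number of visits. The first measures only the inadequacy of the chosen covariates and does not depend on $\gamma$, so it is the same for long and short windows.

The mechanism is simplest under (T). At a retained visit the odds of deviation are $o_j/p_j$, so an ordinary weighted analysis gives a patient who continues the factor $1+o_j/p_j$. That patient's visit is retained with probability $p_j$. The expected factor is therefore $1+o_j$, which is the factor required by the complete record.

Not every randomization works. Suppose all patients have $N$ scheduled visits, $s_j=1/N$, and $Z_j$ contains $j$. Let $t$ be the deviation visit, with $t=N+1$ if there is none. A *schedule rule* keeps the baseline, the deviation visit, and a subset of $\{1,\dots,t-1\}$ drawn from a distribution $\pi_t$ that depends only on $t$. With permanent switches and no missing values, the rule of Yang et al. has this form after baseline. Call a rule *exact* if its untruncated table satisfies positivity and has g-formula $\mu$ whenever (T) holds and (P) holds for some constants.

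**Theorem 2.** *A schedule rule is exact if and only if there are numbers $p_j(S)\in(0,1]$, not depending on $t$, that generate every $\pi_t$ as follows: for $j=1,\dots,t-1$ in turn, keep visit $j$ with probability $p_j(S)$, where $S$ is the set kept so far.*

The proof is in Appendix B. An exact rule must keep all visits with positive probability. Hence a schedule rule that keeps one visit from a window containing several is never exact, even if that visit is chosen at random.

### 3.3 Estimation

Consider $n$ independent patients from a subgroup $w$, and the target $\mu_w=\mathrm E[\mu(L_0)\mid L_0\in w]$. Let $\rho_k$ be the odds that $C_k=1$ given $\overline L_k$ and $\overline C_{k-1}=0$. Define
$$W_k=\prod_{i=0}^k(1-C_i)(1+\rho_i),\qquad \phi(\rho,G)=W_K\widetilde Y-\sum_{k=0}^K(W_k-W_{k-1})G_k,$$
with $W_{-1}=1$. This is the usual doubly robust estimating function (Bang and Robins, 2005). Let $\widehat\mu_w$ be the average of $\phi(\widehat\rho,\widehat G)$, cross-fitted over a fixed number of equal folds (Chernozhukov et al., 2018).

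Put $c=1+\max(\Lambda_0,\Lambda,\Lambda/\gamma)$. Restrict $\widehat G_k$ to $[0,1]$ and $\widehat\rho_k$ to $[0,c-1]$, with $\widehat\rho_k=0$ on empty columns. Write $\|f\|_{(k)}^2=\mathrm E[f^2I(M\ge k)]$.

For comparison, let $V(q)$ be the variance of the same estimating function when *all* visits are used, with the true hazards and with outcome predictions $q_0(L_0),q(Z_1),\dots,q(Z_N)$ in $[0,1]$. When these predictions equal the $Q_j$, it is the nonparametric efficiency bound for the complete record (Robins et al., 1994).

**Theorem 3.** *Let the distribution, $N$ and $K$ vary with $n$, with $\Lambda_0,\Lambda,\gamma$ fixed. Assume (P) and either (T) or (O). Assume that $K\ge N$ or $\sqrt n\,b_K\to0$, and that*

1. *$\|\widehat\rho_k-\rho_k\|_{(k)}+\|\widehat G_k-G_k\|_{(k)}=o_P(1)$ for each fixed $k$;*
2. *$\sum_{k=0}^Kc^k\|\widehat\rho_k-\rho_k\|_{(k)}\|\widehat G_k-G_k\|_{(k)}=o_P(n^{-1/2})$.*

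*Then, with $\phi=\phi(\rho,G)$,*
$$\widehat\mu_w-\mu_w=\frac1n\sum_{i=1}^n(\phi_i-\mathrm E\phi)+o_P(n^{-1/2}).$$
*If $\operatorname{Var}\phi$ is bounded away from zero, the Wald interval based on the sample variance is asymptotically valid. Under (T), for every $q$,*
$$\operatorname{Var}\phi\le(1+\Lambda/\gamma)\,e^{\Lambda^2/\gamma}\,V(q)+o(1).$$

The proof is in Appendix C. Under (T), the price of long windows is thus a bounded increase in variance. For example, if $\Lambda=1/2$ and $\gamma=2$, the variance factor is below $1.42$ and $b_{10}<3\times10^{-4}$, for any number of visits. Also under (T), $\rho_k$ is the same function of $L_k$ in every occupied column after baseline, so one pooled regression can estimate it.

## 4 How many visits are needed?

We now allow any estimator, and any way of choosing a limited number of visits. Let $\mathcal M_N$ be the model with no baseline covariates or baseline deviation, $s_j=1/N$, and $Z_j$ in a set of $d\ge2$ values, in which (P) and (T) hold for a given $\Lambda$. The joint distribution of the covariate path and the outcome is unrestricted.

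A *$K$-visit rule* is applied separately to each record. It is told the deviation visit, if there is one, and the outcome, if it is observed. It then reads $Z_j$ at up to $K$ visits. Each choice may depend on what the rule has already seen and, unless the rule is *deterministic*, on fresh random numbers. An estimator uses everything the rule has seen for $n$ patients. Define
$$\mathcal R_{n,K}=\sup_N\ \inf_{\text{rule},\,\widehat\mu}\ \sup_{\mathcal M_N}\mathrm E|\widehat\mu-\mu|,\qquad \Delta_K=\min_{\deg P\le K}\ \max_{0\le u\le\Lambda}|1-e^{-u}P(u)|,$$
where $P$ ranges over polynomials. The next two theorems are proved in Appendix D.

**Theorem 4.** *For $K\ge2$ and $n\ge2$,*
$$\max\Big(\frac{\Delta_K}{2},\frac{c_1}{\sqrt n}\Big)\le\mathcal R_{n,K}\le\frac{\Delta_K}{2}+c_2\sqrt{\frac dn},$$
*where $c_1>0$ is absolute and $c_2$ depends only on $\Lambda$. Moreover,*
$$e^{-\Lambda}\frac{(\Lambda/4)^{K+1}}{(K+1)!}\le\frac{\Delta_K}{2}\le e^{\Lambda}\frac{(\Lambda/4)^{K+1}}{(K+1)!}.$$

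The minimax bias is therefore exactly $\Delta_K/2$. For fixed $\Lambda$ and $d$, the number of visits needed for error $O(n^{-1/2})$ is
$$K=\{1+o(1)\}\frac{\log n}{2\log\log n}.$$
Both $\Delta_K$ and $b_K$ are $\exp[-\{1+o(1)\}K\log K]$. To leading order, Algorithm 1 makes its bias negligible with as few visits as any method can.

**Theorem 5.** *Define the minimax error as above, but allow only deterministic rules. The following hold for all $n,K\ge1$.*

*(a) In $\mathcal M_N$, the minimax error is at least $\frac12\tanh(\Lambda/2)$. An estimator that reads no covariates has error at most $\frac12\tanh(\Lambda/2)+n^{-1/2}$.*

*(b) Suppose instead that $Z_j\in[0,1]$, that $|Z_{j+1}-Z_j|\le1/N$, and that $r(z)=z$ is known. The minimax error is at least $\frac12\tanh\{\Lambda/(64K)\}$.*

*(c) Suppose instead that $Z_j=(j,X_j)$ with $X_j$ real. The lower bound in (a) also holds for rules that summarize each non-deviating patient by the outcome and $K$ continuous functions of $(X_1,\dots,X_N)$, such as window means.*

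By (b), fixed windows need at least order $\sqrt n$ columns for root-$n$ accuracy in the worst case, even when covariates vary slowly.

Each lower bound comes from two distributions whose tables have the same law. Give men the first distribution under one regime, and give women either the first or the second. No subgroup discovery algorithm that uses the table can then distinguish a homogeneous effect from a heterogeneous one.

## 5 Discussion

Under (P) and (T), random windows change the usual trade-off. In the untruncated table, retaining fewer visits costs a bounded factor in variance and adds no bias. Algorithm 1 changes only the construction of the table, so discrete-time estimators and the trees built on them can be applied to its output. It also gives a design for confounders that are costly to obtain, such as those requiring chart review or assays of stored specimens. When $Z_j$ can be obtained from visit $j$ alone and $s_j$ is known in advance, at most $\gamma+1$ follow-up measurements per patient are needed on average.

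The results have limits. Random windows do not repair unmeasured confounding. If neither (T) nor (O) holds, the product term in Theorem 1 remains. Theorem 3 concerns the one-step estimator in a subgroup that is fixed or chosen on independent data, and it does not show that a greedy search finds the right subgroups. The lower bounds are worst-case statements about records with many more visits than columns, and fixed windows may do well in a particular study.

## Appendix A: Bias of random windows

The observed distribution can be generated as follows. Draw a *complete path* $(X_0,\dots,X_N,Y)$, taking each term from its observed conditional distribution given the past and no deviation. Given this path, draw mutually independent $D_j\sim\text{Bernoulli}(\lambda_j)$ and $\xi_j\sim\text{Bernoulli}(p_j)$. Erase everything after the first deviation. Visit $j\ge1$ is kept when $R_{j-1}=1$ and $\max(D_j,\xi_j)=1$.

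In the appendices, $Y$ denotes the outcome on the complete path, so that
$$\mathrm E[Y\mid H_j,\overline D_j,\overline\xi_j]=Q_j.\tag{1}$$
Visits with $s_j=0$ are never kept, and we set ratios with denominator $p_j$ to zero there. For any bounded function $f_j$ of $(H_j,\overline D_{j-1},\overline\xi_{j-1})$,
$$\mathrm E[R_{j-1}D_jf_j]=\mathrm E[R_jo_jf_j]=\mathrm E[R_j\xi_j(o_j/p_j)f_j],\tag{2}$$
because each expression equals $\mathrm E[R_{j-1}\lambda_jf_j]$.

**Proof of Theorem 1:** Condition throughout on $L_0=l$ and $D_0=0$, and omit the baseline factor from the weights $W_k$ of Section 3.3. Then $W_0=1$ and $\mathrm EY=\mu(l)$.

*Step 1: the odds in the table.* In (2), let $f_j$ be the indicator that exactly $k-1$ of visits $1,\dots,j-1$ were kept, multiplied by $f(\overline L_{k-1},Z_j)$. Summing over $j$ gives
$$\mathrm E[I(M\ge k)C_kf(\overline L_k)]=\mathrm E[I(M\ge k)(1-C_k)(o/p)_{j(k)}f(\overline L_k)].$$
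Since $f$ is arbitrary and $o/p\le c-1$, positivity holds. Since $s$ and $p$ are functions of $Z$, on an occupied column we have
$$\rho_k=\Lambda(s/p)_{j(k)}\,r^*_k,\qquad r^*_k=\mathrm E[r_{j(k)}\mid\overline L_k,\overline C_k=0]\in[0,1].\tag{3}$$
On an empty column $\rho_k=0$. By positivity, the g-formula has its usual weighted form $\mu_K(l)=\mathrm E[W_K\widetilde Y]$.

*Step 2: truncation.* If $W_K\ne0$ and $M\le K$, then $\widetilde Y=Y$. Hence
$$|\mathrm E[W_K(\widetilde Y-Y)]|\le\tfrac12\mathrm E[W_KI(M>K)].$$
Condition on the complete path and sum over the positions of the first $K+1$ retained visits. By (3), each of the first $K$ contributes a probability times a weight of at most $p_j(1+\Lambda s_j/p_j)\le(\Lambda+\gamma)s_j$. The last contributes at most $p_j+\lambda_j\le(\Lambda+\gamma)s_j$. Thus
$$\mathrm E[W_KI(M>K)]\le\mathrm E\sum_{j_1<\dots<j_{K+1}}\prod_{i=1}^{K+1}(\Lambda+\gamma)s_{j_i}\le2b_K.$$
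The left side is zero if $K\ge N$.

*Step 3: the remaining bias.* The increment
$$W_k-W_{k-1}=W_{k-1}\{(1-C_k)\rho_k-C_k\}$$
vanishes when $M<k$ and has conditional mean zero given $(\overline L_k,\overline C_{k-1})$. Its product with $I\{j(k)=j\}$ is a function of $(H_j,\overline D_j,\overline\xi_j)$. By (1), for any bounded $q$,
$$\mathrm E[W_KY]-\mathrm EY=\sum_{k=1}^K\mathrm E\big[(W_k-W_{k-1})\{Q_{j(k)}-q(L_k)\}\big].$$
Apply (2) to the part containing $-C_k$, as in Step 1. This gives
$$\mathrm E[W_KY]-\mathrm EY=\Lambda\big\langle r^*_k-r_{j(k)},\ Q_{j(k)}-q(L_k)\big\rangle_*,\tag{4}$$
where
$$\langle f,g\rangle_*=\sum_{k=1}^K\mathrm E\big[W_{k-1}I(M\ge k)(1-C_k)(s/p)_{j(k)}f_kg_k\big].$$
On $\{\overline C_k=0\}$, the weight in the $k$th term is a function of $\overline L_k$. The conditional mean $r_k^*$ therefore satisfies $\|r^*_k-r_{j(k)}\|_*\le\|r(L_k)-r_{j(k)}\|_*$ for every function $r$.

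Finally, let $f_j$ be a function of $H_j$. Using (3) and then averaging over the coins,
$$\|f_{j(k)}\|_*^2\le\sum_{j\ge1}\mathrm E\Big[R_j\xi_j\frac{s_j}{p_j}f_j^2\prod_{1\le i<j}\Big(1+\xi_i\frac{\Lambda s_i}{p_i}\Big)\Big]=\sum_{j\ge1}\mathrm E\Big[R_js_jf_j^2\prod_{1\le i<j}(1+\Lambda s_i)\Big]\le e^\Lambda\|f\|_l^2.$$
Apply the Cauchy–Schwarz inequality to (4) and take infima over $r$ and $q$, which may be restricted to take values in $[0,1]$. Together with Step 2, this proves the bound. Averaging over $L_0\in w$ proves the statements about subgroups. ∎

## Appendix B: Characterization of exact rules

**Proof of Theorem 2:** For sufficiency, draw each coin $\xi_j$ with probability $p_j(S)$. This probability is a function of $j$ and the earlier coins, so (1) and (2) still hold. At the $k$th retained visit it is a function of $\overline L_k$, so (3) and (4) also hold. Under (T), $r_k^*=r_{j(k)}$, and (4) vanishes.

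For necessity, we prove the following by induction on $m$: there are $p_j(S)\in(0,1]$, $j<m$, that generate the restriction of every $\pi_t$ to $\{1,\dots,\min(t,m)-1\}$. This is trivial for $m=1$, and the case $m=N+1$ is the theorem.

Assume it for some $m\le N$. Let $\mathcal S$ be the collection of subsets of $\{1,\dots,m-1\}$ generated with positive probability. For $S\in\mathcal S$ and $t>m$, let $a_t(S)$ be the probability under $\pi_t$ of keeping visit $m$, given that $S$ was kept earlier. Write $a(S)=a_{N+1}(S)$. We must show that $a_t(S)=a(S)>0$.

First take constant covariates and allow deviation only at visit $m$. The table history consisting of $S$ followed by $m$ occurs among deviating patients. Positivity requires it to occur among the others, so $a(S)>0$.

Now fix $t$ with $m<t\le N$. Let all covariates be constant except $X_t=U\sim\text{Bernoulli}(1/2)$, and let $Y=1-U$. Let $o_1,\dots,o_{m-1}$ be arbitrary nonnegative constants. Set $\lambda_m=1/2$ and $\lambda_t=U/2$, and set all other hazards to zero. Then (T) holds and $\mu=1/2$.

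By the induction hypothesis, the table's odds at a visit $j<m$ are $o_j/p_j$. A quarter of the patients who pass visit $m$ deviate at $t$, so the odds at visit $m$ after $S$ are $4/\{a_t(S)+3a(S)\}$. For patients with $Y=1$, all later odds are zero. Define
$$\omega(S)=\prod_{j<m}(1+o_j)^{-1}\prod_{j\in S}(p_j+o_j)\prod_{j<m,\ j\notin S}(1-p_j),$$
where each $p_j$ is evaluated at $S\cap\{1,\dots,j-1\}$. These numbers sum to one. The weighted form of the g-formula equals
$$\frac14\sum_{S\in\mathcal S}\omega(S)\Big\{1+\frac{4a(S)}{a_t(S)+3a(S)}\Big\}=\frac12+\frac14\sum_{S\in\mathcal S}\omega(S)\frac{a(S)-a_t(S)}{a_t(S)+3a(S)}.$$
Exactness makes the last sum zero for all $o_1,\dots,o_{m-1}$. The polynomials $\prod_{j\in S}(p_j+o_j)$ have distinct leading monomials, so they are linearly independent. The factors $1-p_j$ in $\omega(S)$ are positive for $S\in\mathcal S$. Hence $a_t(S)=a(S)$. Setting $p_m(S)=a(S)$ on $\mathcal S$, and $p_m(S)=1$ elsewhere, completes the induction. ∎

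## Appendix C: Asymptotic normality and variance

**Proof of Theorem 3:** All expectations are within subgroup $w$, with fitted functions held fixed. Summation by parts gives
$$\phi(\widehat\rho,G)=G_0+\sum_{k=0}^K\widehat W_k(G_{k+1}-G_k).\tag{5}$$
This has mean $\mathrm EG_0$ for every $\widehat\rho$. It follows that
$$\mathrm E\phi(\widehat\rho,\widehat G)-\mathrm EG_0=\sum_{k=0}^K\mathrm E\Big[\widehat W_{k-1}\frac{\widehat\rho_k-\rho_k}{1+\rho_k}(G_k-\widehat G_k)\Big].$$
Since $\widehat W_{k-1}\le c^k$ and empty columns contribute zero, this is $o_P(n^{-1/2})$ by condition 2. Theorem 1 gives $\mathrm EG_0-\mu_w=o(n^{-1/2})$.

The counting argument of Step 2 in Appendix A gives $\Pr(M\ge k)\le(\Lambda+\gamma)^k/k!$. Both $|\phi|$ and $|\phi(\widehat\rho,\widehat G)|$ are at most $(M+2)c^{M+1}$, so their fourth moments are uniformly bounded. On $\{M\le m\}$, the estimating function is Lipschitz in the nuisance values of the occupied columns, with a constant depending only on $m$ and $c$. Using condition 1 and then letting $m\to\infty$ gives
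$$\mathrm E\{\phi(\widehat\rho,\widehat G)-\phi\}^2=o_P(1).$$
Chebyshev's inequality within each fold now gives the expansion. The fourth-moment bound gives Lyapunov's condition and, with the last display, consistency of the sample variance.

For the variance bound, let $\phi(\rho,q)$ use the predictions $q$ in place of $G$. Its difference from $\phi$ is a sum of martingale differences at the steps that reveal the $C_k$. By (5), $\phi-\mathrm E\phi$ is a sum of martingale differences at the steps that reveal the $L_k$ and $\widetilde Y$. The two sums are orthogonal, so $\operatorname{Var}\phi\le\operatorname{Var}\phi(\rho,q)$. If the table is truncated, then $K\to\infty$, and removing the truncation changes $\phi(\rho,q)$ only on $\{M>K\}$. This changes its variance by $o(1)$.

For the untruncated table under (T), put $F_0=(1-D_0)(1+o_0)$. For $j\ge1$, put $F_j=(1-D_j)(1+\xi_jo_j/p_j)$ and $q_j=q(Z_j)$. By (3),
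$$\phi(\rho,q)=Y+\sum_{j=0}^N(F_j-1)(Y-q_j)\prod_{i<j}F_i.$$
Given the complete path, the $F_j$ are independent with mean one. Their variances are $v_0=o_0$ and $v_j=o_j(1+o_j/p_j)/(1+o_j)$. Therefore
$$\operatorname{Var}\phi(\rho,q)=\operatorname{Var}Y+\sum_{j=0}^N\mathrm E\Big[(Y-q_j)^2v_j\prod_{i<j}(1+v_i)\Big].$$
The same formula with $v_j=o_j$ gives $V(q)$. For $j\ge1$, either $p_j=1$ or $o_j/p_j\le\Lambda/\gamma$. Thus $v_j\le(1+\Lambda/\gamma)o_j$ and $1+v_j\le(1+o_j)e^{o_j\Lambda/\gamma}$. Since $\sum_{j\ge1}o_j\le\Lambda$, the bound follows. ∎

## Appendix D: Minimax bounds

We use two classical facts (Cheney, 1966, Chapter 3). First, the error of a best weighted uniform approximation by polynomials of degree at most $K$, with a positive continuous weight, attains its maximum modulus with alternating signs at $K+2$ points. Second, the smallest supremum norm on $[0,\Lambda]$ of a monic polynomial of degree $K+1$ is $2(\Lambda/4)^{K+1}$, attained when its roots are the Chebyshev nodes.

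**Proof of Theorem 4:**

*The size of $\Delta_K$.* A polynomial of degree at most $K$ that interpolates $e^u$ at $u_1,\dots,u_{K+1}\in[0,\Lambda]$ has error $e^{\zeta}\prod_i(u-u_i)/(K+1)!$ at $u$, for some $\zeta\in[0,\Lambda]$. Choosing Chebyshev nodes gives the upper bound on $\Delta_K$. By alternation, the optimal polynomial $P$ also interpolates at $K+1$ points, which gives the lower bound. Its Newton form is
$$P(u)=\sum_{k=0}^K\kappa_k\prod_{i=1}^k(u-u_i),\qquad0<\kappa_k\le e^\Lambda/k!.$$

*Upper bound with $r$ known.* Draw $J_1,\dots,J_K$ independently and uniformly from $\{1,\dots,N\}$. For a patient who does not deviate, read these visits. For a patient who deviates, read the deviation visit, and read $J_1$ if it is earlier.

Given the complete path, let $\eta_j\sim\text{Bernoulli}\{r(Z_j)\}$ independently. Put $\ell=\log(1+\Lambda/N)$ and $u=\ell\sum_j\eta_j\in[0,\Lambda]$. Then
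$$\mathrm E[e^u\mid\text{path}]=\prod_j(1+o_j)=1/\Pr(R_N=1\mid\text{path}).$$
Define
$$\Omega=\sum_{k=0}^K\kappa_k\prod_{i=1}^k(N\ell\,\eta_{J_i}-u_i).$$
When $R_N=1$, this uses only visits that were read. Each factor has modulus at most $\Lambda$, so $|\Omega|\le e^{2\Lambda}$. Independence of the $J_i$ gives $\mathrm E[\Omega\mid\text{path},\eta]=P(u)$. Since $|P(u)-e^u|\le\Delta_Ke^u$,
$$\big|\tfrac12+\mathrm E[R_N\Omega(Y-\tfrac12)]-\mu\big|\le\Delta_K/2.\tag{6}$$

*Estimating $r$.* Let $\alpha(z)$ be the probability of deviating at a visit with $Z_j=z$, and let $m(z)=\Pr(R_{J_1}=1,Z_{J_1}=z)$. By (2), $\alpha(z)=\Lambda r(z)m(z)$. Estimate $\alpha$ and $m$ by frequencies among the first $n_1=\lfloor n/2\rfloor$ patients. Set $\widehat r=\min\{1,\widehat\alpha/(\Lambda\widehat m)\}$, with $\widehat r=0$ if $\widehat m=0$. At every $z$,
$$m|\widehat r-r|\le|\widehat\alpha-\alpha|/\Lambda+2|\widehat m-m|.$$
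Consequently $\mathrm E\sum_zm(z)|\widehat r(z)-r(z)|\le(\Lambda^{-1}+2)\sqrt{d/n_1}$.

For the remaining patients, form $\widehat\Omega$ with $\widehat r$ in place of $r$. Couple $\widehat\eta_j$ and $\eta_j$ through a common uniform variable. Changing one factor at a time gives
$$|\widehat\Omega-\Omega|\le\sum_k\kappa_k\Lambda^k\sum_{i\le k}I(\widehat\eta_{J_i}\ne\eta_{J_i}).$$
Since $R_N\le R_{J_i}$,
$$\mathrm E\big[R_N|\widehat\Omega-\Omega|\big]\le\Lambda e^{2\Lambda}\,\mathrm E\sum_zm(z)|\widehat r(z)-r(z)|.$$
Let $\widehat\mu$ be $1/2$ plus the average of $R_N\widehat\Omega(Y-1/2)$ over these patients. The summands are bounded by $e^{2\Lambda}$ and are independent given $\widehat r$. Together with (6), this proves the upper bound.

*Lower bound.* The term $c_1/\sqrt n$ is the usual bound for a Bernoulli mean, obtained with $r=0$.

For the other term, the Hahn–Banach theorem gives a signed measure $\sigma$ on $[0,1]$ with total variation one and total mass $\Delta_K$ that annihilates $e^{-\Lambda x}x^k$ for $k=0,\dots,K$. Take $N\ge K$ and put $\beta=\Lambda/(N+\Lambda)$. Multiply $\sigma$ by $e^{-\Lambda x}/(1-\beta x)^{N-K}$ and rescale it to total variation one. The resulting measure $\sigma_N$ annihilates $(1-\beta x)^{N-K}x^k$ for $k\le K$. Its total mass tends to $\Delta_K$ as $N\to\infty$, because the multiplier tends to one uniformly.

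Draw a latent variable $x$ from $|\sigma_N|$. Given $x$, let the $Z_j$ be independent Bernoulli$(x)$ variables, and take $r(z)=z$. Under the first distribution, let $Y$ indicate that $d\sigma_N/d|\sigma_N|$ is positive at $x$. Under the second, let $Y$ indicate that it is negative. Both distributions belong to $\mathcal M_N$, and their targets differ by $\sigma_N([0,1])$.

The records of deviating patients have the same law under both. For any set $S$ of at most $K$ visits,
$$\Pr(R_N=1,Z_S=z_S\mid x)=(1-\beta x)^{N-|S|}\prod_{j\in S}\{(1-\beta)x\}^{z_j}(1-x)^{1-z_j}.$$
This is $(1-\beta x)^{N-K}$ times a polynomial of degree at most $K$. Hence $\Pr(R_N=1,Y=y,Z_S=z_S)$ is the same under both distributions. Given the rule's random numbers, each possible sequence of reads for a non-deviating patient is an event of this form. No $K$-visit rule can therefore distinguish the two distributions, and every estimator has expected error at least $\sigma_N([0,1])/2$ under one of them. Let $N\to\infty$. ∎

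**Proof of Theorem 5:** Suppose two covariate paths $z^0,z^1$ give the same output for a non-deviating patient, for each outcome $y\in\{0,1\}$. Suppose also that the probability of no deviation is $1$ on $z^0$ and $e^{-u}$ on $z^1$. Give a patient path $z^U$, where $\Pr(U=1)=e^u/(1+e^u)$, and consider the two outcomes $Y=U$ and $Y=1-U$.

Among non-deviating patients $U$ is uniform, so the rule's output has the same law in both cases. Deviating patients have no observed outcome, so their records also have the same law. The two targets differ by $\tanh(u/2)$. Every estimator thus has expected error at least $\frac12\tanh(u/2)$ in one case. It remains to construct the paths.

(a) Let $S$ be the set of visits read for a non-deviating patient when every value read is zero, taking the union over $y=0,1$. Then $|S|\le2K$. Take $z^0=0$, $z_j^1=I(j\notin S)$ and $r(z)=z$. This gives $u\ge(N-2K)\log(1+\Lambda/N)$, which tends to $\Lambda$.

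For the estimator without covariates, use the constant weight $\Omega=2/(1+e^{-\Lambda})$ and average $1/2+R_N\Omega(Y-1/2)$. Since $\Pr(R_N=1\mid\text{path})\in[e^{-\Lambda},1]$, the bias is at most $\frac12\tanh(\Lambda/2)$. The standard deviation is at most $n^{-1/2}$.

(b) With $S$ defined in the same way, take $z^0=0$ and $z_j^1=\min\{1,\operatorname{dist}(j,S)/N\}$. At most $N/4+2K$ visits have $z_j^1<1/(16K)$. For $N\ge8K$, this gives $u\ge(N/2)\log\{1+\Lambda/(16KN)\}$, which tends to $\Lambda/(32K)$.

(c) Identify a polynomial $v$ of degree at most $2K$ with the path $(v(1),\dots,v(N))$. The summaries for $y=0$ and $y=1$ together define a continuous map from the unit sphere of this $(2K+1)$-dimensional space to $\mathbb R^{2K}$. By the Borsuk–Ulam theorem, some nonzero $v$ has the same summaries as $-v$. Take the paths $-v$ and $v$, and let $r(j,x)=I\{xv(j)>0\}$. Since $v$ has at most $2K$ zeros, $u\ge(N-2K)\log(1+\Lambda/N)$, as in (a). ∎
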